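# DEFER: A Polynomial, Precision-Free Cost for the Most Private Class in Deep Learning under Individualized Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

*Individualized differential privacy* (IDP) lets the owners of a sensitive class choose a smaller privacy budget than everyone else. Tian et al. (2026) found that the trained model then serves this class badly, and left the best possible tradeoff open. We study it for ReLU networks of any depth, with no assumption on the weights or the data distributions. Under pure privacy, learning such networks has a cost linear in the number of bits in an input. We prove that *any one class can be exempted from this cost, and that no two can*. Our algorithm, DEFER, applies to every semi-algebraic model. If the other classes are public, it needs only polynomially many data from each class, at any depth and unbounded precision. Such a guarantee was known for halfspaces. The proof rests on a new geometric theorem: polynomially many random inputs determine a singly exponential family of cells in parameter space that a fresh input rarely crosses.

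## 1 Introduction

People who contribute data to machine learning face different risks. A patient with a stigmatized disease has more to lose from a leak than a healthy control. *Individualized differential privacy* (IDP) therefore gives each data owner a separate privacy budget (Alaggan et al., 2016; Boenisch et al., 2023).

Tian et al. (2026) point out that these budgets often follow the class label. Private gradient methods then underfit the most private class, which may be the class the model was built to detect. Their INO-SGD algorithm reduces this imbalance empirically, and they ask for a theoretical description of the tradeoff between IDP, balance and utility.

The first question is: **(I) Which costs of privacy must the most private class bear itself?** Private learning has one cost that grows with the size $s$ of the model. It has another that grows with the number $B$ of bits in an input, which we call the *price of precision*. In Sec. 3.1 we show that every class pays the first cost, and that among any two classes at least one pays the second.

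This leaves room for one exception: **(II) Can the most private class be exempted from the price of precision, using only polynomially many data from the others?** We show that it can. Our algorithm, **DEFER** (Sec. 3.2), lets the less private owners propose classifiers that may abstain, and assigns every abstention to the most private class. For a fixed number of classes and excess error $\alpha$, our main result (Thm. 3.6) gives the following.

- **If the other classes are public**, each class $n$ needs $s^{O(1)}\cdot\tilde O(\alpha^{-2}+(\alpha\epsilon_n)^{-1})$ data. This holds at any depth and for inputs of unbounded precision.
- **If all budgets are finite**, the most private class needs $\tilde O(s^2(\alpha^{-2}+(\alpha\epsilon_1)^{-1}))$ data, independently of $B$. This privacy term is optimal up to logarithms. The other classes pay linearly in $B$, as they must.

## 2 Background and Related Works

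### 2.1 Individualized Differential Privacy

Let $\mathcal X\subseteq\mathbb R^k$ be countable, for example $\mathbb Q^k$. There are $N\ge2$ owners. Owner $n$ holds a dataset $D_n$ of $m_n$ independent inputs from an unknown distribution $P_n$, all with label $n$. Its budget is $\epsilon_n\in(0,\infty]$, where $\infty$ means public.

**Definition 2.1 (Pure IDP).** An algorithm $\mathcal A$ satisfies *$\boldsymbol\epsilon$-IDP* if $\Pr[\mathcal A(D)\in O]\le e^{\epsilon_n}\Pr[\mathcal A(D')\in O]$ for every output set $O$, whenever $\epsilon_n<\infty$ and $D'$ is obtained from $D$ by replacing one datum of owner $n$.

Our guarantees also hold for adding or removing a datum. It suffices to pad each dataset to the nominal size $m_n$ and keep a random ordered subset of that size.

**Definition 2.2 (Size).** A class $\mathcal H=\{h_\theta:\mathcal X\to[N]\}_{\theta\in\mathbb R^p}$ has *size* $s\ge2$ if $k,p\le s$ and $h_\theta(x)$ is a function of the signs of polynomials $F_i(x,\theta)$ with $\sum_i\max(1,\deg F_i)\le2^s$.

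A ReLU network with $p$ weights and $U$ units has size $O(k+p+U+\log N)$, whatever its depth. To see this, list the pre-activations and the differences of logits under each of the $2^U$ activation patterns.

Let $e_n(h)=P_n(h\ne n)$ and $\mathbf e=(e_n)_n$. An *objective* is a non-decreasing function $\Psi:[0,1]^N\to\mathbb R$ that is $1$-Lipschitz in $\|\cdot\|_\infty$. Examples are the overall error and the worst-class error. Another is $\max_n(e_n-\tau_n)$, which targets any point $\boldsymbol\tau$ of the non-private Pareto frontier.

An algorithm is *$(\alpha,\beta)$-accurate* if, given any objective and under any distributions, its output $\hat h$ satisfies
$$\Psi(\mathbf e(\hat h))\le\inf_{h\in\mathcal H}\Psi(\mathbf e(h))+\alpha$$
with probability at least $1-\beta$. The output need not lie in $\mathcal H$.

### 2.2 The Price of Precision and Relevance to This Work

For finite $\mathcal X$, let $B=\log_2|\mathcal X|\ge1$. Then $\ln|\mathcal H|=O(s(s+B))$. The exponential mechanism (McSherry & Talwar, 2007; Kasiviswanathan et al., 2011) therefore asks for $m_n\epsilon_n\gtrsim s(s+B)/\alpha$ from **every** owner.

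With a common budget, linear growth in $B$ is necessary already for thresholds (Feldman & Xiao, 2014). On infinite domains, even approximate privacy rules out learning thresholds (Alon, Livni, Malliaris & Moran, 2019). We ask who has to pay this price when budgets differ.

## 3 Methodology

### 3.1 Unavoidable Costs under IDP

Fix owners $n\ne n'$. The class *shatters $d$ points* if it realizes all their labelings by $\{n,n'\}$. It *shatters a tree of depth $d$* if there is a complete binary tree of that depth, with inputs at the internal nodes and outgoing edges labeled $n$ and $n'$, in which every root-to-leaf path agrees with some $h\in\mathcal H$.

**Theorem 3.1 (Unavoidable costs).** *Let $\alpha\le1/20$, and let $d$ exceed an absolute constant. Suppose an $(\alpha,1/2)$-accurate algorithm satisfies $\boldsymbol\epsilon$-IDP.*

*(a) If $\mathcal H$ shatters $d$ points, then $m_n\epsilon_n=\Omega(d/\alpha)$.*

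*(b) If $\mathcal H$ shatters a tree of depth $d$, then $m_n\epsilon_n+m_{n'}\epsilon_{n'}=\Omega(d/\alpha)$.*

The proof (App. A.2) adapts standard packing arguments and the tree bound of Feldman & Xiao (2014).

Some ReLU networks of size $s$ shatter $\Omega(s^2)$ points (Bartlett et al., 2019). A network that can choose between $n$ and $n'$ by thresholding an arbitrary linear function shatters a tree of depth $\lfloor B\rfloor$. For such networks, **at most one class can avoid the price of precision**. On an infinite domain, at most one class can have a finite budget.

**Unsuitability of existing works.** Three lines of work are relevant to exempting that class.

1. **Learning with public data.** The closest result is by Bassily, Moran & Nandi (2020). They learn halfspaces in $\mathbb R^k$ from one private and one public class, using $\tilde O(k^2(\alpha^{-2}+(\alpha\epsilon)^{-1}))$ data. We take from them the idea of enlarging the region assigned to the private class. Their proof uses Helly's theorem, and linearizing a network takes a dimension exponential in its depth. Alon, Bassily & Moran (2019) treat all VC classes, but their public and private data have the same distribution.
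2. **Brackets and decompositions.** The lists below are brackets. These have been constructed for a *known* distribution (Haghtalab et al., 2020; Braverman et al., 2021; Dutta et al., 2022; Montasser, 2026). Vertical decompositions can be built from samples, but the bounds on their complexity are doubly exponential in $p$ (Chazelle et al., 1991). This leads to exponentially many private data. Polynomial partitions (Guth & Katz, 2015) have few cells but exponentially many coefficients. Fitting them directly takes exponentially many public data.
3. **Group-wise private estimation.** Zhou & Bassily (2024) treat worst-group risk for convex Lipschitz losses. Chaudhuri & Courtade (2024) treat mean and frequency estimation with budgets correlated with the data. Neither covers the classification error of networks.

### 3.2 The DEFER Algorithm

Owner $1$ is the owner to be exempted. A *partial classifier* is a map $g:\mathcal X\to[N]\cup\{\star\}$. We write $g\preceq h$ if $g(x)\in\{h(x),\star\}$ for every $x$.

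Suppose $g\preceq h$, and replace $\star$ by label $1$. **The result is at least as accurate as $h$ on class $1$, whatever $P_1$ is.** Class $n\ge2$ loses at most $P_n(g=\star)$, which owner $n$ can control from its own data.

**Definition 3.2 (Gap).** A *list* $\Lambda$ is a finite set of partial classifiers containing the constant $\star$. Its *gap* under $P$ is
$$\operatorname{gap}(\Lambda,P)=\max_{h\in\mathcal H}\ \min_{g\in\Lambda,\ g\preceq h}P(g=\star).$$

The following is our main technical result, proved in App. A.3.

**Theorem 3.3 (Lists from samples).** *For every class of size $s$ there are an integer $b\le s^{O(1)}$ and a map $\Gamma$ from $\mathcal X^b$ to lists of size at most $e^b$ such that, for every distribution $P$,*
$$\Pr_{S\sim P^b}\big[\operatorname{gap}(\Gamma(S),P)\le1/10\big]\ge3/4.$$

An owner with a finite budget cannot reveal samples, so it selects a list from a fixed catalogue (App. A.4).

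**Proposition 3.4 (Lists from a catalogue).** *If $\mathcal X$ is finite, there are $b=O(s^2\log s)$ and a catalogue of $e^{O(bB)}$ lists, each of size at most $e^b$, that contains a list of gap at most $1/10$ for every distribution.*

In the *public setting*, $\epsilon_n=\infty$ for all $n\ge2$, and $b$ comes from Thm. 3.3. In the *private setting*, $\mathcal X$ is finite, $\epsilon_n\le1$ for all $n\ge2$, and $b$ comes from Prop. 3.4. In both, set
$$T=\lceil C_0\ln(N/(\alpha\beta))\rceil,\qquad\eta=8NbT/\alpha,$$
where $C_0$ is a large absolute constant.

**Algorithm 1: The DEFER algorithm.**

1. Split each $D_n$ into halves $D_n'$ and $D_n''$. Split $D_n'$ into $T$ equal chunks.
2. For $n\ge2$, let $\pi_n$ be the law, given $D_n'$, of the following random partial classifier. Start with $g\equiv\star$. For $t=1,\dots,T$:
   - Let $A=\{g=\star\}$, and let $S$ consist of the points of chunk $t$ that lie in $A$.
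   - *Public setting:* let $\Lambda$ be $\Gamma$ of the first $b$ points of $S$, or $\{\star\}$ if $|S|<b$.
   - *Private setting:* draw $\Lambda$ from the catalogue with probability proportional to
   $$\exp\Big(-\frac{\epsilon_n}{4}\max_{h\in\mathcal H}\ \min_{g'\in\Lambda,\ g'\preceq h}\#\{x\in S:g'(x)=\star\}\Big).$$
   - Draw $g'$ uniformly from $\Lambda$, and replace $g$ by $g'$ on $A$.
3. For $\mathbf g=(g_2,\dots,g_N)$, let $h_{\mathbf g}(x)$ be the first value among $g_2(x),\dots,g_N(x)$ other than $\star$. If there is none, let $h_{\mathbf g}(x)=1$.
4. Let $\hat{\mathbf e}$ denote the empirical errors on the halves $D_n''$. Draw $\mathbf g$ with probability proportional to
$$\exp\big(-\eta\,\Psi(\hat{\mathbf e}(h_{\mathbf g}))\big)\prod_{n\ge2}\pi_n(g_n),$$
and **return** $h_{\mathbf g}$.

### 3.3 Theoretical Analysis of DEFER

#### 3.3.1 Privacy Guarantee of DEFER

**Theorem 3.5 (Privacy of DEFER).** *If $m_n\epsilon_n\ge4\eta$ for all $n$, then DEFER satisfies $\boldsymbol\epsilon$-IDP.*

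*Proof.* Suppose $\epsilon_n<\infty$. A datum in $D_n'$ affects at most one draw of a list, through a count of sensitivity one. Replacing it changes each $\pi_n(g)$ by a factor of at most $e^{\epsilon_n/2}$. Replacing a datum in $D_n''$ changes the exponent in Step 4 by at most $2\eta/m_n\le\epsilon_n/2$. In either case, each weight and the sum of all weights change by a factor of at most $e^{\epsilon_n/2}$. ∎

#### 3.3.2 DEFER Exempts the Most Private Class

**Theorem 3.6 (Main result).** *There is an absolute constant $C$ with the following property. Let $\mathcal H$ have size $s$, let $\alpha,\beta\in(0,1/2]$, and suppose that every owner has*
$$m_n\ \ge\ CNbT\left(\frac1{\alpha^2}+\frac1{\alpha\epsilon_n}\right).\tag{1}$$
*Then DEFER satisfies $\boldsymbol\epsilon$-IDP and is $(3\alpha,\beta)$-accurate*

*(i) in the public setting, where $b=s^{O(1)}$ and $\mathcal X$ may be infinite;*

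*(ii) in the private setting, where $b=O(s^2\log s)$, provided that the owners $n\ge2$ also have $m_n\ge CbBT/(\alpha\epsilon_n)$.*

The proof is in App. A.5.

*Interpretation.* Call $m_n\epsilon_n$ the total budget of class $n$. Take budgets at most one, and a network to which both parts of Thm. 3.1 apply for every pair of classes, with $d=\lfloor B\rfloor$ in part (b). Suppose the statistical term in (1) is met. Up to factors polynomial in $s$, $N$ and $T$, the whole non-private Pareto frontier can be matched within $\alpha$ exactly when
$$\text{the smallest total budget}\ \gtrsim\ \frac1\alpha\qquad\text{and}\qquad\text{the second smallest}\ \gtrsim\ \frac B\alpha .$$
Thus **the price of precision is set by the second most private class**.

## 4 Conclusion and Discussion

When budgets follow the labels, the less private owners can take over the entire price of precision from the most private one. If they are public, the price disappears, and networks of any depth are learnable from polynomially many data.

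The results are information-theoretic. DEFER is not computationally efficient, its output need not be a network of the given architecture, and the exponent in Thm. 3.3 is large. Tanh and sigmoid activations are not covered.

**IDP-balance-utility tradeoff.** We have determined this tradeoff up to polynomial factors for pure IDP, with one class per owner and a common excess error. The exact dependence on $s$ for the less private owners remains open here, as does the corresponding tradeoff under approximate IDP.

## A Additional Theoretical Results

### A.1 Standard Tools and Cells

Throughout, $C$ denotes an absolute constant.

**(F1)** For $M$ polynomials of degree at most $E$ on $\mathbb R^d$, the sets on which they all have prescribed signs have at most $(CME)^d$ connected components in total (Basu et al., 2005).

**(F2)** Suppose a family of subsets of a countable set has at most $\Pi$ traces on any $2m$ points. With probability at least $1-\delta$ over $m$ i.i.d. points, every member containing none of them has mass $O(\ln(2\Pi/\delta)/m)$ (Blumer et al., 1989).

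**(F3)** Consider polynomials of degree at most $E$ in $\mu_1,\dots,\mu_d,2^{\mu_1},\dots,2^{\mu_d}$. Their common zero set in $\mathbb R^d$ has at most $2^{O(d^2)}E^{O(d)}$ connected components (Khovanskii, 1991).

**(F4)** Any $d+1$ polynomials of degree at most $E$ in $d$ variables satisfy a nonzero polynomial relation of degree at most $E^{d+1}$ over the same field (Perron, 1927).

**(F5)** A $J$-dimensional space of bounded functions on a set $U$ has points $\xi_1,\dots,\xi_J\in U$ and members $\psi_1,\dots,\psi_J$ with $|\psi_i|\le2$, such that $\psi=\sum_i\psi(\xi_i)\psi_i$ for every member $\psi$. This is Fekete's argument: choose points whose interpolation determinant is at least half the supremum in absolute value, and apply Cramer's rule.

**(F6)** If $f\ne0$ and $\psi$ are polynomials on $\mathbb R^p$ with $\deg f\le\Delta$, $\deg\psi\le E$ and $E\ge2\Delta$, then $\{f=0,\ \psi\ne0\}$ has at most $C^p\Delta E^{p-1}$ connected components (Barone & Basu, 2012).

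**Cells.** Add a parameter $\tau$ and put
$$f_x(\theta,\tau)=\prod_i\big(F_i(x,\theta)^2-\tau^2\big).$$
This is a polynomial of degree at most $2^{s+1}$ in $(x,\theta,\tau)$, and no $f_x$ is the zero polynomial.

A *cell* is a connected set $\mathcal C$ of parameters $(\theta,\tau)$. An input $x$ *crosses* $\mathcal C$ if $f_x$ has a zero on it, and we then set $g_{\mathcal C}(x)=\star$. Otherwise the numbers
$$\tfrac12\big(\operatorname{sgn}(F_i-\tau)+\operatorname{sgn}(F_i+\tau)\big)\in\{-1,0,1\}\tag{2}$$
are constant on $\mathcal C$, and $g_{\mathcal C}(x)$ is the label that the model assigns to this sign vector. From now on we write $\theta\in\mathbb R^p$ for the pair $(\theta,\tau)$, so $p\le s+1$.

### A.2 Proof of Theorem 3.1

Reserve two of the points, or the first two nodes on a path of the tree, as anchors $a,a'$ with labels $n,n'$. Write $d$ for the number of remaining points or levels, which we may take to be even. Let $\gamma=20\alpha$. All other owners have fixed distributions.

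For (a), draw a uniformly random half $I$ of the $d$ points. Let $P_n$ spread mass $\gamma$ uniformly on $I$, and let $P_{n'}$ spread mass $\gamma$ uniformly on all $d$ points. The remaining mass lies on $a$ and $a'$ respectively. The objective $\max(e_n,e_{n'}-\gamma/2)$ has optimum $0$.

Let $G$ be the set of these $d$ points that a successful output labels $n$. Then $|I\setminus G|\le d/40$ and $|G|\le d/2+d/20$, so $|G\triangle I|\le d/10$.

For (b), draw a uniformly random path. Put mass $\gamma/d$ on each of its nodes, in the distribution of the class that labels the outgoing edge. The remaining mass lies on the anchors. The objective $\max(e_n,e_{n'})$ has optimum $0$, so a successful output errs on at most $d/10$ nodes. A fixed classifier errs at each node with conditional probability at least $1/2$.

In both cases, a fixed classifier succeeds on the random instance with probability $e^{-\Omega(d)}$.

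Form $D^0$ by replacing all data of owner $n$ by $a$ and, in case (b), all data of owner $n'$ by $a'$. Its law does not depend on the instance. The budgets of the changed data have expected sum at most $w$, where $w=\gamma m_n\epsilon_n$ in (a) and $w=\gamma(m_n\epsilon_n+m_{n'}\epsilon_{n'})$ in (b). The sum is at most $4w$ with probability at least $3/4$.

By group privacy, $\mathcal A(D^0)$ succeeds on each instance with probability at least $e^{-4w}/4$. Averaging over instances gives $w=\Omega(d)$. ∎

### A.3 Proof and Discussions for Theorem 3.3

*Proof outline.* We locate $\theta$ in four steps.

1. We bound $|f_x(\theta)|$ by derivatives at a point described by few samples and $2p$ unbounded integers. For most $x$ the bound is tight within a doubly exponential factor. The tool is the Wronskian factorization used by Pólya (1922). The order of our Wronskians depends only on the original space of polynomials, which keeps all degrees singly exponential.
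2. We remove the unbounded integers. On powers of two, polynomial conditions become linear conditions on the exponents, as in van den Dries (1985).
3. We repeatedly halve the logarithm of the slack, using a discrete analogue of Jensen measures. Polynomially many rounds reduce the slack to a constant.
4. We round, which fixes the sign of $f_x$.

*Full proof.* We may assume that $s$ is large. A quantity is *polynomial* if it is at most $s^{O(1)}$, and *exponential* if it is at most $2^{s^{O(1)}}$. The sample is divided into blocks of $m\le2^s$ points. No implied constant depends on $m$, which is chosen at the end.

Let $\mathbb K$ be the countable field generated by the coefficients of the $F_i$ and the coordinates of all points of $\mathcal X$. Fix $\zeta_1,\dots,\zeta_{2p}>0$ that are algebraically independent over $\mathbb K$, and write
$$c(\lambda)=(\zeta_i2^{\lambda_i})_{i\le2p}.$$
Call $\theta$ *generic* if its coordinates are algebraically independent over $\mathbb K(\zeta)$. Generic points are dense.

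It suffices to build exponentially many cells such that, with probability at least $3/4$, **every generic point lies in a cell that is crossed with probability at most $1/10$**. Indeed, given $h_{\theta^*}$, choose generic pairs $(\theta_j,\tau_j)$ with $\tau_j\downarrow0$ and $\|\theta_j-\theta^*\|\le\tau_j^2$. Infinitely many lie in one such cell $\mathcal C$. For each $x$, the numbers (2) eventually equal $\operatorname{sgn}F_i(x,\theta^*)$. Hence $g_{\mathcal C}\preceq h_{\theta^*}$.

We control errors by sample compression (Littlestone & Warmuth, 1986). Condition on the earlier blocks. Suppose each tuple of polynomially many points of the current block determines a family of events with exponentially many traces on any $2m$ points. We call the union of these families *tame*. Apply (F2) to the points outside the tuple, and take a union bound over its positions. With probability at least $1-2^{-s}$,
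$$\text{every event of the tame family that misses the block has mass at most } s^{O(1)}/m.\tag{3}$$

#### Step 1: Charts

A *chart* consists of polynomials $y_1,\dots,y_p,w\in\mathbb K[z]$ and, for each $x\in\mathcal X$, a nonzero sum of squares $Q_x\in\mathbb K[z,r]$. Here $z,r\in\mathbb R^p$, and all degrees are exponential. Write $u=(z,r)$ and $Y(u)=(y(z),r)$.

**Lemma A.1.** *A block $x_1,\dots,x_m$ yields a set of charts, each determined by $p$ of its points and an index of exponential range, with the following property. For every generic $\theta$ there are a chart and a point $u$ with $w(z)\ne0$ and $Y(u)\in c(\mathbb Z^{2p})$ such that*
$$w(z)^2f_x(\theta)^2\le Q_x(u)\quad\text{for all }x\in\mathcal X,\tag{4}$$
$$Q_x(u)\le e^{\rho_1}w(z)^2f_x(\theta)^2\quad\text{for }x=x_1,\dots,x_m,\tag{5}$$
*where $\rho_1$ is exponential.*

*Proof.* Let $V$ be the space of polynomials on $\mathbb R^p$ of degree at most $2^{s+1}$. Its dimension $K$ is exponential.

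For $l=0,\dots,p$ we construct polynomials $y_1,\dots,y_l$, a point $z_l$, times $t_1,\dots,t_l>0$, and a set $\mathcal T_l$ of triples $(L,v,a)$. In a triple, $L:V\to\mathbb R[z]$ is a nonzero linear map defined over $\mathbb K$, $v\in\mathbb K[z]$ is nonzero, and $a\in\{0,\dots,K-1\}^l$. Put
$$\|\psi\|_l=\max_{(L,v,a)\in\mathcal T_l}t^a\left|\frac{L\psi(z_l)}{v(z_l)}\right|.$$
We start from $z_0=\theta$ and $\mathcal T_0=\{(\mathrm{id},1,\emptyset)\}$, and maintain two properties.

- **(a)** $y_i(z_l)\in\zeta_i2^{\mathbb Z}$ for $i\le l$, and the last $p-l$ coordinates of $z_l$ are those of $\theta$.
- **(b)** $\|\psi\|_{l-1}\le64^K\|\psi\|_l$ for all $\psi\in V$, and $\|f_{x_j}\|_l\le64^K\|f_{x_j}\|_{l-1}$ for all $j$.

By (a), the field $\mathbb K(z_l)$ contains $p$ elements that are algebraically independent over $\mathbb K$. So no nonzero polynomial over $\mathbb K$ vanishes at $z_l$, and $z_l$ is algebraic over $\mathbb K(\theta,\zeta_1,\dots,\zeta_l)$. Also, $y_1,\dots,y_l,z^{(l+1)},\dots,z^{(p)}$ are algebraically independent. By the Jacobian criterion, $J_l=\det(\partial y_i/\partial z^{(j)})_{i,j\le l}$ is a nonzero polynomial. We set $J_0=1$.

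*The new triples.* At level $l$, define the polynomial vector field
$$X\psi=\det\frac{\partial(y_1,\dots,y_{l-1},\psi)}{\partial(z^{(1)},\dots,z^{(l)})}.$$
It annihilates $y_1,\dots,y_{l-1}$ and the last $p-l$ coordinates, and $Xz^{(l)}=J_{l-1}$. Let $W$ denote the Wronskian with respect to $X$.

Fix $(L,v,a)\in\mathcal T_{l-1}$. Among the images of monomials under $L$, greedily choose $\chi_1,\dots,\chi_I$ so that each $w_i=W(\chi_1,\dots,\chi_i)$ is a nonzero polynomial. Stop when no extension is possible, so that $I\le K$. Put $w_0=1$ and
$$L_i\psi=W(\chi_1,\dots,\chi_i,L\psi).$$
Then $L_0=L$, and $L_I=0$ by maximality and linearity. Jacobi's identity for Wronskians gives
$$X\!\left(\frac{L_i\psi}{w_{i+1}}\right)=\frac{w_i\,L_{i+1}\psi}{w_{i+1}^2}\qquad(0\le i<I).\tag{6}$$
Put the triples $(L_i,vw_i,(a,i))$, for $0\le i<I$, into $\mathcal T_l$.

*The new point.* The *obstacles* are the coordinates, the polynomial $J_{l-1}$, all the $v$ and $w_i$ above, and all nonzero polynomials $L_if_{x_j}$. At $z_{l-1}$ each obstacle is nonzero. Its value there is not in $\pm\zeta_l2^{\mathbb Z}$, since $\zeta_l$ is transcendental over $\mathbb K(\theta,\zeta_1,\dots,\zeta_{l-1})$.

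Follow the flow of $X$ from $z_{l-1}$ until the first time $t_l$ at which an obstacle takes a value in $\pm\zeta_l2^{\mathbb Z}$. Along this arc, every obstacle keeps its sign and varies by a factor of at most $2$.

The time $t_l$ exists. Otherwise the trajectory would stay bounded, and hence exist forever, while $z^{(l)}$ moved monotonically at a speed bounded away from zero.

Let $z_l$ be the endpoint. Let $y_l$ be an obstacle that stopped the flow, with its sign chosen so that $y_l(z_l)>0$. Then (a) holds.

*Proof of (b).* Write
$$A_i=\frac{|L_i\psi(z_l)|}{|w_i(z_l)|},\qquad M_i=\frac{\sup_{\rm arc}|L_i\psi|}{|w_i(z_l)|}.$$
Integrating (6) from $z_l$ and using the factor-$2$ bounds gives $M_i\le2A_i+16t_lM_{i+1}$. Since $M_I=0$,
$$|L\psi(z_{l-1})|\le M_0\le2\sum_{i<I}(16t_l)^iA_i.$$
As $v$ varies by a factor of at most $2$, the first inequality follows.

Now let $\psi=f_{x_j}$. If $L_{i+1}\psi\ne0$, then $L_i\psi\ne0$ by (6), so both are obstacles. On the arc, the right side of (6) has constant sign, and its magnitude is at least $1/16$ of that at $z_l$. The function $L_i\psi/w_{i+1}$ has constant sign, and its magnitude is at most $4$ times that at $z_l$. Integrating gives
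$$t_lA_{i+1}\le64A_i.$$
This also holds if $L_{i+1}\psi=0$. Hence $t_l^iA_i\le2\cdot64^i|L\psi(z_{l-1})|$, which gives the second inequality.

*The chart.* Take $z=z_p$, and choose $r_l\in\zeta_{p+l}2^{\mathbb Z}$ with $t_l\le r_l<2t_l$. Let $w$ be the product of the denominators $v$ over $\mathcal T_p$, and set
$$Q_x(z,r)=64^{2pK}\sum_{(L,v,a)\in\mathcal T_p}\Big(r^a\,Lf_x(z)\,\frac{w(z)}{v(z)}\Big)^2.$$
It is nonzero because $(\mathrm{id},1,0)\in\mathcal T_p$. Since $|\mathcal T_p|\le K^p$, property (b) gives (4), and (5) with $\rho_1=O(pK)$.

At each level the largest degree grows by a factor $O(pK^2)$, so all degrees are exponential. The chart is determined by $y_1,\dots,y_p$. Each $y_l$ is determined by its predecessors, at most one block point, and an index of exponential range. ∎

The bad event of Step 1 is the set of $x$ that violate the inequality in (5). It misses the block. As the chart and $(\theta,u)$ vary, these events form a tame family by (F1).

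#### Step 2: Removing the scales

Fix a chart and put $d=2p$. Let $\mathcal S\subseteq\{u:Y(u)>0\}$ be nonempty. Call $x$ *compatible* with $\mathcal S$ if there are an integer $1\le q\le E_1$ and $a\in\mathbb Z^d$ with $\|a\|_\infty\le E_1$ such that
$$\sup_{\mathcal S}Q_x^qY^a\le e^{E_1}\inf_{\mathcal S}Q_x^qY^a.\tag{7}$$

**Lemma A.2.** *For a suitable exponential $E_1$, a new block yields sets $\mathcal S$, each determined by polynomially many of its points and an index of exponential range. Every $u$ with $Y(u)\in c(\mathbb Z^d)$ lies in one of these sets with which the whole block is compatible.*

*Proof.* *One polynomial.* Let $G$ be a nonzero polynomial over $\mathbb K$ in $d$ variables, of exponential degree $E$ and with $M$ terms. We claim that there is a set of exponentially many hyperplanes with the following property. Every $\lambda\in\mathbb Z^d$ lies in a closed polyhedron cut out by them, on which $\log_2|G\circ c|$ is within $1$ of an affine function with gradient in $\{0,\dots,E\}^d$.

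Start with the affine space $A=\mathbb R^d$. On $A$, the function $G\circ c$ is a sum of terms $\gamma_a2^{\langle a,\cdot\rangle}$. Merge the terms that are proportional on $A$, and delete zero terms. At least one term remains, because $G(c(\lambda))\ne0$ by the choice of $\zeta$. There are two cases.

- At $\lambda$, one term is at least $2M$ times every other in magnitude. Take the polyhedron in $A$ on which this remains true.
- Otherwise two terms are within a factor $2M$ at $\lambda$. The integer $\langle a-a',\lambda\rangle$ then has one of $O(\log 2M)$ values. Intersect $A$ with the corresponding hyperplane and repeat.

The second case lowers $\dim A$. So the recursion has depth at most $d$ and branching $O(M^2\log 2M)$, which proves the claim.

*One input.* Fix $x$. By (F4) there is a nontrivial relation
$$\sum_{i=0}^EG_i(Y)\,Q_x^i=0$$
over $\mathbb K$, of exponential degree $E$. After dividing by a power of $Q_x$, we may assume $G_0\ne0$. Given $\lambda\in\mathbb Z^d$, apply the claim to every nonzero $G_i$. This gives affine functions $\ell_i$ on a common polyhedron containing $\lambda$.

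Suppose $Y(u')=c(\mu)$ with $\mu$ in this polyhedron. Then $G_0(Y(u'))\ne0$, so $Q_x(u')>0$. The two largest terms of the relation are within a factor $E$. Hence $\log_2Q_x(u')$ is within $\kappa=2+\log_2E$ of the value at $\mu$ of one of the at most $E^2$ functions
$$\ell_{ii'}=(\ell_{i'}-\ell_i)/(i-i'),\qquad i>i'.$$
For each pair $\ell,\ell'$ of these functions, intersect the polyhedron with one of
$$\{\ell-\ell'\ge3\kappa\},\qquad\{|\ell-\ell'|\le3\kappa\},\qquad\{\ell-\ell'\le-3\kappa\}$$
that contains $\lambda$. In the middle case, join $\ell$ and $\ell'$ by an edge. Call the resulting polyhedron $C_x(\lambda)$. Its bounding hyperplanes come from an exponential set that depends on $x$ but not on $\lambda$.

Let $\mathcal S$ be any connected set with $Y(\mathcal S)\subseteq c(C_x(\lambda))$. For each component of the graph, take the points of $\mathcal S$ at which $\log_2Q_x$ is within $\kappa$ of a function in that component. These sets are closed in $\mathcal S$, pairwise disjoint, and cover $\mathcal S$. So one of them equals $\mathcal S$.

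Thus $|\log_2Q_x-\ell_{ii'}|\le4\kappa E^2$ on $\mathcal S$ for a single pair $i>i'$. This gives (7) with $q=i-i'$ and $a=\nabla\ell_i-\nabla\ell_{i'}$.

*The block.* Let $Y(u)=c(\lambda)$. Intersect all the $C_{x_j}(\lambda)$ with a closed orthant containing $\lambda$. This polyhedron contains no line. By Carathéodory's theorem, $\lambda$ lies in a subset
$$\sigma=\operatorname{conv}(v_0,\dots,v_d)+\operatorname{cone}(v_1',\dots,v_d'),$$
where each $v_i$ is a vertex and each $v_i'$ is zero or spans an extreme ray. Each of these is determined by at most $d$ hyperplanes and a sign. So $\sigma$ is determined by $O(d^2)$ block points and an index of exponential range.

Let $\mathcal S$ be the connected component of $u$ in $Y^{-1}(c(\sigma))$. Every block point is compatible with it. The set $Y^{-1}(c(\sigma))$ is a projection of the solution set of
$$Y(u')=c(\mu),\qquad\mu=\sum_i\xi_i^2v_i+\sum_i\xi_i'^2v_i',\qquad\sum_i\xi_i^2=1.$$
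By (F3), it has exponentially many components. ∎

The bad event of Step 2 is the set of $x$ incompatible with $\mathcal S$. It misses the block, and these events form a tame family.

#### Step 3: Halving the slack

Fix a chart and a set $\mathcal S$. Define the region
$$R_0=\{\omega=(\theta,u,1/Y(u)):u\in\mathcal S,\ (4)\text{ holds}\}\subseteq\mathbb R^{5p}.$$
For each compatible $x$, fix a pair $(q,a)$ satisfying (7), and put
$$\phi_x(\omega)=\big(w(z)f_x(\theta)\big)^{2q}\,Y(u)^a.$$
Using the coordinates $1/Y(u)$ for negative powers, we regard $\phi_x$ as a polynomial on $\mathbb R^{5p}$. Its degree is at most some exponential $E_2$. For incompatible $x$, put $\phi_x=0$. By (4) and (7), every $\phi_x$ is bounded on $R_0$.

For $\omega\in R\subseteq R_0$, write $\|\phi\|_R=\sup_R|\phi|$. Call $x$ *$\rho$-tight* for $(R,\omega)$ if
$$0<\|\phi_x\|_R\le e^\rho|\phi_x(\omega)|.$$
Let $\omega$ come from a generic $\theta$ through Steps 1 and 2. By (4), (5) and (7), every $x$ outside the two bad events is $\rho_0$-tight for $(R_0,\omega)$. Here $\rho_0\ge E_1(1+\rho_1)$ can be taken to be an exponential power of two.

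**Lemma A.3.** *Let $R\subseteq R_0$ and $\rho\ge1$. A new block yields exponentially many regions $R'\subseteq R$ and a tame family with the following property. For each $\omega\in R$ there are a region $R'\ni\omega$ and an event of the family that misses the block, such that every $x$ outside this event that is $\rho$-tight for $(R,\omega)$ is $\rho/2$-tight for $(R',\omega)$.*

*Proof.* Let $\bar\phi_x(\omega)$ be the smallest of the numbers $e^{-i\rho/4}\|\phi_x\|_R$, $i=0,\dots,4$, that is at least $|\phi_x(\omega)|$. For $\rho$-tight $x$ we have $\bar\phi_x(\omega)\le e^{\rho/4}|\phi_x(\omega)|$. Put
$$U=\{\omega'\in R:|\phi_{x_j}(\omega')|\le\bar\phi_{x_j}(\omega)\text{ for all }j\}.$$
This set contains $\omega$. By (F1), it takes exponentially many values as $\omega$ varies.

Choose an integer $\nu\le s^{O(1)}$ with $\nu\ge100\ln(2J)$, where $J=(\nu E_2+1)^{5p}$. Products of $\nu$ functions $\phi_x$ span a space of dimension at most $J$. By (F5), there is a set $Z\subseteq U$ of size at most $J$, depending only on $U$, such that $\|\psi\|_U\le2J\|\psi\|_Z$ on this space.

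For $\rho$-tight $x$, let
$$A_x=\{\xi\in Z:|\phi_x(\xi)|\ge e^{-\rho/4}|\phi_x(\omega)|\}.$$
We show that polynomially many points of $Z$ meet all these sets.

Take any $\nu$ tight inputs $x_1',\dots,x_\nu'$, with repetition allowed. Applying the norm inequality to the product of their functions gives a point $\xi\in Z$ with
$$\sum_{i=1}^\nu\ln\left|\frac{\phi_{x_i'}(\xi)}{\phi_{x_i'}(\omega)}\right|\ge-\ln(2J)\ge-\frac{\nu\rho}{24}.$$
Each summand is at most $\rho$, and it is below $-\rho/4$ when $\xi\notin A_{x_i'}$. Hence $\xi$ lies in at least $\nu/6$ of these sets.

It follows that every nonempty collection of sets $A_x$ has a point lying in at least $1/12$ of its members. Otherwise, draw $\nu$ members independently and uniformly. By Hoeffding's inequality, the probability that some point lies in at least $\nu/6$ of them is at most $Je^{-\nu/72}<1$. This contradicts the previous paragraph.

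For fixed $(q,a)$ and $\xi$, the condition $\xi\in A_x$ is a polynomial inequality in $x\in\mathbb R^k$ of exponential degree. By (F1), there are exponentially many distinct sets $A_x$. Greedy selection therefore gives a set $Z'\subseteq Z$ of polynomial size that meets all of them.

Now define
$$R'=\Big\{\omega'\in R:\ |\phi_x(\omega')|\le\max\big(e^{-\rho}\|\phi_x\|_R,\ e^{\rho/4}\|\phi_x\|_{Z'}\big)\text{ for all }x\in\mathcal X\Big\}.$$
There are exponentially many choices of $(U,Z')$, hence of $R'$. The point $\omega$ lies in $R'$, because the second term of the maximum covers the tight inputs and the first covers all others.

The bad event is $\{x:\|\phi_x\|_{Z'}>\bar\phi_x(\omega)\}$. It misses the block because $Z'\subseteq U$. For fixed $x$, membership is a Boolean combination of polynomial inequalities in the polynomially many coordinates of $(\omega,Z')$. So these events form a tame family by (F1).

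Finally, a $\rho$-tight $x$ outside the bad event satisfies $\|\phi_x\|_{R'}\le e^{\rho/2}|\phi_x(\omega)|$. ∎

We apply Lemma A.3 with a new block in each of $\log_2\rho_0$ rounds, and reach $\rho=1$.

#### Step 4: Rounding

Fix a final region $R$. Let $V_1$ be the span of the polynomials $\phi_x$, and let $V_0\subseteq V_1$ consist of those that vanish on $R$. By (F5), there are an exponential $J$, points $\xi_1,\dots,\xi_J\in R$, and $\psi_1,\dots,\psi_J\in V_1$ with $\|\psi_i\|_R\le2$, such that
$$\psi-\sum_i\psi(\xi_i)\psi_i\in V_0\qquad\text{for all }\psi\in V_1.$$
Take a basis of $V_0$ together with the polynomials $\psi_i-j/(3J)$ for integers $|j|\le6J$. Our cells are the projections to $\theta$ of the connected components of their sign conditions. By (F1), there are exponentially many.

Let $\omega\in R$, and let $\omega'$ lie in the same component. Then $V_0$ vanishes at $\omega'$, and $|\psi_i(\omega')-\psi_i(\omega)|\le1/(3J)$ for every $i$. If $x$ is $1$-tight for $(R,\omega)$, then
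$$|\phi_x(\omega')-\phi_x(\omega)|\le\|\phi_x\|_R/3<|\phi_x(\omega)|.$$
So $\phi_x$ has no zero on the component. Since $f_x$ divides $\phi_x$, the input $x$ does not cross the cell.

#### Completing the proof

There are polynomially many rounds. Each splits every current state into exponentially many, with a bound that does not depend on the number of earlier states. So the total number of cells is exponential.

In each round, the union of the tame families over all earlier states is still tame. With probability at least $1-s^{O(1)}2^{-s}\ge3/4$, statement (3) holds in every round. Every generic $\theta$ then lies in a cell whose crossing set is covered by polynomially many bad events, of total mass at most $s^{O(1)}/m$.

Take $m=s^C$ for a sufficiently large constant $C$, so that this mass is at most $1/10$. This choice satisfies $m\le2^s$ because $s$ is large. Let $b$ bound both the total sample size and the logarithm of the list size. ∎

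### A.4 Proof of Proposition 3.4

*A list for a known distribution.* We first build, for each $P$, a list $\Lambda(P)$ of size $e^{O(s^2\log s)}$ and gap at most $1/20$. This part is a direct application of polynomial partitioning (Guth & Katz, 2015).

Since $\mathcal X$ is finite, so is $\mathcal H$. Each $h$ has a ball $O_h$ of parameters that no input crosses and for which $g_{O_h}=h$. Any cell $\mathcal C$ meeting $O_h$ satisfies $g_{\mathcal C}\preceq h$.

Let $\mu$ be any mixture of the uniform measures on these balls. By the polynomial ham-sandwich theorem, any $2^j$ absolutely continuous measures are bisected by a polynomial of degree at most $\lceil p2^{j/p}\rceil$. Bisect $J$ times in succession. The product is a polynomial $\psi$ of degree at most $E=\lceil3p^22^{J/p}\rceil$, and each component of $\{\psi\ne0\}$ has $\mu$-mass at most $2^{-J}$.

By (F6), the components crossed by a fixed $x$ have total mass at most
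$$C^p\,2^{s+1}E^{p-1}2^{-J}\le1/40$$
for a suitable $J=O(s^2\log s)$. By Markov's inequality, the components crossed with $P$-probability at most $1/20$ carry at least half of $\mu$. By (F1), one of them has mass at least $\kappa=e^{-O(s^2\log s)}$.

The minimax theorem now gives a finitely supported distribution on such components under which each $O_h$ has a point covered with probability at least $\kappa/2$. By (F1), the events $\{\mathcal C:\theta\in\mathcal C\}$ have at most $(CtE)^p$ traces on $2t$ components. By (F2), some $t=e^{O(s^2\log s)}$ components therefore meet every $O_h$. They define $\Lambda(P)$.

*The catalogue.* We use multiplicative weights, as in Hardt & Rothblum (2010). Start with the uniform distribution $P^0$ on $\mathcal X$. A *move* from $P^t$ chooses $g\in\Lambda(P^t)$, multiplies the weights on $\{g=\star\}$ by $e^{1/5}$, and renormalizes. The catalogue contains $\Lambda(P^t)$ for every distribution reachable in at most $200B$ moves. It has $e^{O(bB)}$ members.

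Suppose $\operatorname{gap}(\Lambda(P^t),P)>1/10$. Then some $g\in\Lambda(P^t)$ has $P(g=\star)>P^t(g=\star)+1/20$. By Hoeffding's lemma, the corresponding move lowers $\mathrm{KL}(P\|P^t)$ by at least $1/100-1/200=1/200$. Since $\mathrm{KL}(P\|P^0)\le B$, a list of gap at most $1/10$ is reached within $200B$ moves. ∎

### A.5 Proof of Theorem 3.6

Privacy follows from (1) and Thm. 3.5. Fix $h\in\mathcal H$ whose objective value $\Psi^*$ is within $\alpha$ of the infimum.

*One round.* Fix an owner $n\ge2$, and let $m'$ be its chunk size. Condition on the earlier rounds, and suppose $P_n(A)>\alpha$. We claim that with probability at least $1/2$, the chosen list has gap at most $1/2$ under $P_n(\cdot\mid A)$.

In the public setting, $m'\ge Cb/\alpha$. So $|S|\ge b$ with probability at least $3/4$, and Thm. 3.3 applies.

In the private setting, put $M=m'P_n(A)\ge CbB/(2\epsilon_n)$. By Bernstein's inequality and a union bound over the catalogue, with probability at least $3/4$ every count $\#\{x\in S:g'(x)=\star\}$ is within $M/10$ of its mean. The max-min count of each list is then within $M/10$ of $M$ times its gap. With probability at least $3/4$, the drawn list has a count within $M/10$ of the smallest. By Prop. 3.4, its gap is at most $4/10$.

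*The proposals.* Consider a guided run of Step 2. Instead of drawing $g'$ uniformly, it takes the member $g'\preceq h$ of $\Lambda$ that minimizes $P_n(A\cap\{g'=\star\})$.

While $P_n(A)>\alpha$, each round halves $P_n(A)$ with conditional probability at least $1/2$. By the choice of $T$, the guided run ends with
$$g\preceq h,\qquad P_n(g=\star)\le\alpha,\tag{8}$$
except with probability $\beta/(8N)$. By Markov's inequality, except with probability $\beta/(4N)$ over $D_n'$, it succeeds with conditional probability at least $1/2$.

The actual run makes each guided choice with probability at least $e^{-b}$. Let $G$ be the set of $\mathbf g$ that satisfy (8) for all $n\ge2$, and let $\pi=\prod_{n\ge2}\pi_n$. Except with probability $\beta/4$,
$$\pi(G)\ge(e^{-bT}/2)^N\ge e^{-v},\qquad v=2NbT.$$
For $\mathbf g\in G$, we have $e_1(h_{\mathbf g})\le e_1(h)$, and $e_n(h_{\mathbf g})\le e_n(h)+\alpha$ for $n\ge2$. So $\Psi(\mathbf e(h_{\mathbf g}))\le\Psi^*+\alpha$.

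*The final draw.* Condition on the halves $D_n'$. Let $m=\min_nm_n$ and $\delta_{\mathbf g}=\|\hat{\mathbf e}(h_{\mathbf g})-\mathbf e(h_{\mathbf g})\|_\infty$. For each fixed $\mathbf g$, Hoeffding's lemma gives $\mathbb E\,e^{\eta\delta_{\mathbf g}}\le2Ne^{\eta^2/(4m)}$.

By Markov's inequality, except with probability $\beta/2$, the averages of $e^{\eta\delta_{\mathbf g}}$ under $\pi$ and under $\pi(\cdot\mid G)$ are both at most
$$\Xi=(8N/\beta)\,e^{\eta^2/(4m)}.$$
The tuples with objective above $\Psi^*+2\alpha$ then have total weight at most $\Xi\,e^{-\eta(\Psi^*+2\alpha)}$. By Jensen's inequality, $G$ has weight at least $e^{-v}\,\Xi^{-1}e^{-\eta(\Psi^*+\alpha)}$.

We have $\eta\alpha=4v$, and (1) gives $m\ge\eta/\alpha$. So the probability of drawing a tuple with objective above $\Psi^*+2\alpha$ is at most
$$(8N/\beta)^2\exp\Big(v-\eta\alpha+\frac{\eta^2}{2m}\Big)\le(8N/\beta)^2e^{-v}\le\beta/4.$$
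The failure probabilities sum to at most $\beta$, and the excess objective is at most $3\alpha$. ∎
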